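# WHAT MAY THE PLAYERS REMEMBER? WARM STARTS IN TWO-STAGE ACTOR-CRITIC FOR ZERO-SUM MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage natural actor-critic for zero-sum Markov games alternates between solving a matrix game at each state and computing a best response. We ask which policies the players may carry from one round into the next. The obvious choice, continuing from the last iterates, destroys convergence. In a game with two states and two actions, every output policy stays far from optimal for all sufficiently long stages, even with exact critics and exact best responses. Neither shrinking the logits nor doubling the stage lengths repairs this. If the inherited logits have relative weight $\mu$, the worst-case limiting error is $\Theta(\min\{H,\mu H^3\})$, where $H=1/(1-\gamma)$. In contrast, continuing from the *averaged* iterates retains the $\tilde{\mathcal O}(1/\epsilon)$ iteration complexity in every game. When the equilibrium is unique, it gives linear convergence for both players, with softmax updates, a fixed stage length and no regularization.

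## 1 INTRODUCTION

We consider policy optimization in discounted two-player zero-sum Markov games (Shapley, 1953). One successful template is the policy iteration of Hoffman & Karp (1966), with its subproblems solved by natural policy gradient (NPG) steps. In the reflected natural actor-critic (NAC) of Alacaoglu et al. (2022), the players agree on an *etiquette* with two stages. In Stage 1, both run an optimistic softmax method on matrix games built from a frozen value function. In Stage 2, one player holds still and the other computes a best response, whose value defines the next matrix games.

This etiquette does not say where Stage 1 should begin. The pseudocode lists the initial policies once, outside the outer loop. The analysis bounds the initial KL divergence by the logarithm of the number of actions (their Remark F.3), which is valid when the players return to uniform policies in every round. The related method of Zhao et al. (2022) makes this reset explicit.

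Resetting looks wasteful, because consecutive matrix games should be nearly identical. It is also unnecessary with a single agent, where NPG converges without ever being reset (Agarwal et al., 2021). So it is natural to ask whether the players must forget what they have learned.

**Contributions.** We answer this question with exact oracles, so that none of the effects is due to sampling or exploration.

- Keeping the last iterates, or any fixed fraction of their logits, prevents convergence in a two-state game (Theorem 3.1).
- The worst-case limiting error is $\Theta(\min\{H,\mu H^3\})$ (Theorem 3.2). A memory weight of only $\mu=(1-\gamma)^2$ can cost a constant fraction of the whole range of values.
- Keeping the averages is safe. It improves the complexity from $\tilde{\mathcal O}(1/\epsilon)$ to $\mathcal O(\log(1/\epsilon))$ when the equilibrium is unique (Theorem 3.3).

The main ideas are marked as *insights*, and complete proofs are in the appendices.

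| Stage 1 starts from | Stage 1 steps, any game | Stage 1 steps, game of Theorem 3.1 |
|---|---|---|
| Uniform policies (earlier work) | $\tilde{\mathcal O}(1/\epsilon)$ | $\tilde\Theta(1/\epsilon)$ |
| Last iterates (Theorems 3.1, 3.2) | error floor $\Theta(\min\{H,\mu H^3\})$ | never converges for long stages |
| Averages (Theorem 3.3) | $\tilde{\mathcal O}(1/\epsilon)$ | $\mathcal O(\log(1/\epsilon))$ |

Table 1: Dependence on the accuracy $\epsilon$ under the three rules. The error floor is a worst case over games.

### 1.1 RELATED WORKS

**Policy iteration for Markov games.** Variants that skip the best response can fail (van der Wal, 1978; Badger et al., 2025). The Hoffman–Karp scheme is the convergent one, and Perolat et al. (2015) bound how errors propagate through it. Bertsekas & Tsitsiklis (1996, Chapter 6) show on a chain of states that injected errors can be amplified by $H^2$. Theorem 3.2 adapts their chain. Here nothing is injected, so we must make the algorithm itself produce errors of the right size, at the right states and times, forever.

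**Memory of multiplicative weights.** The closest work is by Cai et al. (2024). They show that optimistic multiplicative weights can have arbitrarily slow last iterates in a matrix game because it does not forget; see also Lazarsfeld et al. (2026). In that setting the averages converge quickly, and the last iterates converge eventually (Orabona, 2026). Divergence is known when the payoffs vary periodically by external design (Feng et al., 2024). Our failure is stronger in three respects: the game is fixed, the averaged outputs never converge, and geometric forgetting does not help.

**Linear rates.** Restarts give linear rates for matrix games and linear programs in Euclidean geometry (Gilpin et al., 2012; Applegate et al., 2023). We take the idea of restarting from the average from the latter. For Markov games, Song et al. (2023) obtain a linear rate with Euclidean projections, without uniqueness. Cen et al. (2023) obtain one with softmax updates, but to a regularized equilibrium. Theorem 3.3 gives a linear rate to the exact equilibrium with softmax updates, assuming uniqueness and exact best responses.

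## 2 PRELIMINARIES

**Notation.** The state space $S$ and the action sets $A,B$ are finite, and $|r(s,a,b)|\le1$. Player $x$ minimizes and player $y$ maximizes the discounted value $V^{x,y}$. We write $V^{x,\dagger}=\max_yV^{x,y}$ and $V^\star=\min_xV^{x,\dagger}$. A value function $V$ defines at each state the matrix
$$Q[V](s,a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V(s'),$$
whose entries lie in $[-H,H]$. Let $Q^\star=Q[V^\star]$. For pairs $z=(x,y)$, $\mathrm{KL}$ denotes the sum of the two divergences.

**Performance measures.** We prove upper bounds for the first quantity below and lower bounds for the second, smaller one:
$$\mathrm{err}(x)=\max_s\,[V^{x,\dagger}(s)-V^\star(s)],\qquad \overline{\mathrm{err}}(x)=\frac1{|S|}\sum_s[V^{x,\dagger}(s)-V^\star(s)].$$
The duality gap of $(x,y)$ in a matrix $M$ is $\max_b(M^\top x)_b-\min_a(My)_a$.

**Reflected softmax update.** Fix $0<\eta\le(1-\gamma)/8$. Starting from $z_{-1}=z_0$, the update on a matrix $M$ is
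$$x_{t+1}\propto x_t\exp\big(-\eta M(2y_t-y_{t-1})\big),\qquad y_{t+1}\propto y_t\exp\big(\eta M^\top(2x_t-x_{t-1})\big).\tag{1}$$

The next two lemmas are standard (Malitsky & Tam, 2020; Perolat et al., 2015). Appendix A proves the forms we need.

**Lemma 2.1.** *If the entries of $M$ lie in $[-H,H]$, then for all $t\ge0$ and $z=(x,y)$,*
$$\eta\sum_{i=1}^t\big(x_i^\top My-x^\top My_i\big)+\tfrac12\mathrm{KL}(z\|z_t)\le \mathrm{KL}(z\|z_0).$$

**Lemma 2.2.** *If $(x',y')$ has duality gap at most $\varepsilon$ in $Q[V^{x,\dagger}]$ at every state, then $\mathrm{err}(x')\le\gamma\,\mathrm{err}(x)+H\varepsilon$.*

## 3 REFLECTED NAC WITH A HANDOVER RULE

---
**Algorithm 1** Reflected NAC with exact oracles

Let $V_0$ be the value of the uniform policy pair. For rounds $k=1,2,\dots$:

1. **Handover.** Choose $z_0$ at each state. It is uniform if $k=1$, and given by the handover rule otherwise.
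2. **Stage 1.** At each state, run $T_k$ steps of (1) on $Q[V_{k-1}]$. Output $z^k=(x^k,y^k)=\frac1{T_k}\sum_{t=1}^{T_k}z_t$.
3. **Stage 2.** Set $V_k=V^{x^k,\dagger}$.
---

**Handover rules.** We study two rules.

- $\mathsf{Last}(\lambda,g)$ has parameters $\lambda\in[0,1]$ and an integer $g\ge1$. Each player starts from its last Stage 1 iterate with the logits multiplied by $\lambda$, and $T_k=Tg^{k-1}$. We call $\mu=\lambda/g$ the *memory weight*.
- $\mathsf{Average}$ starts from $z_0=z^{k-1}$ and uses $T_k=T$.

Thus $\mu=0$ is the reset and $\mu=1$ is the plain warm start. A warm start with doubling stage lengths has $\mu=1/2$. We write $\tau=\eta T$ and $\tau_k=\eta T_k$.

### 3.1 MAIN RESULTS

**Theorem 3.1.** *(Failure with two states) For every $\gamma\in(0,1)$ and $\mu\in(0,1]$, there are a game with two states and two actions per player, and a number $\tau_0$, with the following property. Under $\mathsf{Last}$ with memory weight $\mu$ and any $\tau\ge\tau_0$,*
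$$\overline{\mathrm{err}}(x^k)\ge10^{-5}\gamma\mu^4H\ \text{ for all }k\ge1,\qquad \overline{\mathrm{err}}(x^k)\ge\frac{\mu H}{128}\ \text{ whenever }4\mid k.$$
*All transition probabilities of this game are at least $1/4$, and $Q^\star$ has a unique equilibrium at both states.*

In particular, the game satisfies the stationary distribution assumption of Alacaoglu et al. (2022) for every policy pair.

**Theorem 3.2.** *(The price of memory) Consider $\mathsf{Last}$ with memory weight $\mu$.*

*(i) In every game,*
$$\mathrm{err}(x^k)\le2H\gamma^{k-1}+\frac{H^2\log(|A||B|)}{\tau}+8\min\{H,\mu H^3\}.$$

*(ii) For every $\gamma\in[1/2,1)$ and $\mu\in(0,1]$, there are a game with $3\lceil H\rceil+2$ states and two actions per player, and a number $\tau_0$, such that for all $\tau\ge\tau_0$,*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\overline{\mathrm{err}}(x^k)\ge\frac{\min\{H,\mu H^3\}}{12000}.$$

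So long stages give a small error $\epsilon$ in all games exactly when $\mu=\mathcal O(\epsilon/H^3)$.

**Theorem 3.3.** *(Handing over the averages) Consider $\mathsf{Average}$.*

*(i) In every game,*
$$\mathrm{err}(x^k)\le2H\gamma^{k-1}+\frac{H^2\big(\log(|A||B|)+2k\log(2T)\big)}{\tau}.$$

*(ii) Suppose that $Q^\star$ has a unique equilibrium $z^\star(s)$ at each state. Fix $\eta$ and $\gamma'\in(\gamma,1)$. There are $T_0$ and $C$ such that, for all $T\ge T_0$ and $k\ge1$,*
$$\mathrm{err}(x^k)+\max_s\|z^k(s)-z^\star(s)\|_1\le C(\gamma')^k.$$

Taking $k=\mathcal O(H\log(H/\epsilon))$ in (i) gives the rate in Table 1. Part (ii) yields both equilibrium policies from one run.

A reset cannot match (ii). With a reset and a fixed stage length, $x^k(a|s)\ge1/(2|A|T)$ for all $s,a$. Hence $\mathrm{err}(x^k)=\Omega(1/T)$ whenever some action of $x$ is strictly suboptimal against $y^\star$, as happens in the game of Theorem 3.1.

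**Remark 3.4.** The lower bounds concern long stages, which is the regime in which the existing guarantees become small. We do not optimize $\tau_0$. For fixed $\mu<1$, our proof of Theorem 3.2(ii) needs it to be exponential in $H$. Both lower bounds also hold when Stage 2 has error $\mathcal O(1/\tau)$ in sup norm, since the proofs use $V_k$ only to that accuracy.

### 3.2 CONVERGENCE ANALYSIS

**Proof sketch.** The upper bounds follow by controlling $\mathrm{KL}(z\|z_0)$ in Lemma 2.1. For the lower bounds we build a two-state *clock* on which the algorithm oscillates. We then use several clocks to drive a chain of states.

In these games, $x$ chooses between *safe* ($a=0$) and *risky* ($a=1$). Player $y$ chooses between *pass* ($b=0$) and *attack* ($b=1$).

> **Insight 1.** *The two stages can face different opponents. In Stage 1, $y$ remembers that attacking the safe action was costly, so it almost never attacks and $x$ drifts to the risky action. In Stage 2, the best response does attack. The resulting value sends $x$ back to safety before the Stage 1 opponent has revised its opinion, and the safe play then reinforces that opinion.*

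**Logit dynamics.** For the matrix $Q=Q[V_{k-1}]$ at a given state, put
$$f_k=Q(1,0)-Q(0,0),\quad L_k=Q(0,0)-Q(0,1),\quad G_k=Q(1,1)-Q(1,0).$$
An attack loses $L_k$ against the safe action and gains $G_k$ against the risky one. Within round $k$, let $\xi_t=x_t(1)$ and $\beta_t=y_t(1)$, and define
$$D_{k,t}=\frac1{\tau_k}\log\frac{1-\xi_t}{\xi_t},\qquad W_{k,t}=\frac1{\tau_k}\log\frac{1-\beta_t}{\beta_t}.$$
Write $\Sigma_t[\beta]=\sum_{i=1}^{t-1}\beta_i+\beta_{t-1}$ for $t\ge1$, and $\Sigma_0[\beta]=0$. Summing (1) gives
$$\begin{aligned}D_{k,t}&=D_{k,0}+\big(tf_k+(L_k+G_k)\Sigma_t[\beta]\big)/T_k,\\ W_{k,t}&=W_{k,0}+\big(tL_k-(L_k+G_k)\Sigma_t[\xi]\big)/T_k.\end{aligned}\tag{2}$$
The handover multiplies both $D$ and $W$ by $\mu$.

**The clock.** Fix integers $1\le j\le n$. Let $\nu=0$ if $\mu<1$, and $\nu=1/(200(n+3))$ if $\mu=1$. Set
$$\theta=\frac\mu{16},\qquad d_0=\frac1{2\mu},\qquad d_i=\frac{1+d_{i-1}}\mu,\qquad \alpha=d_n+\mu+\frac{\mu^2}2-\nu,$$
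$$\omega=\frac{\gamma\theta}{2(1+\alpha)},\qquad c_j=\frac12-\theta+2\theta\,\frac{1+d_j}{1+\alpha}.$$
The clock with *delay* $j$ has two states, $s^+$ and $s^-$. From either one, the next state is $s^+$ with probability $1/4+a/2$, and $s^-$ otherwise. The rewards are
$$r(s^+,a,b)=-\omega a+b(a-1+\theta),\qquad r(s^-,a,b)=-\omega a-c_jb.$$
They lie in $[-1,1]$ because $d_j\le\alpha$.

At $s^+$ we have $(L_k,G_k)=(1-\theta,\theta)$, and at $s^-$ we have $(L_k,G_k)=(c_j,-c_j)$. The two states share the same $f_k$, which we write as
$$f_k=\omega\varphi_k=-\omega+\tfrac\gamma2\big(V_{k-1}(s^+)-V_{k-1}(s^-)\big).\tag{3}$$
Since $L_k+G_k=0$ at $s^-$, equation (2) gives $D_{k,t}=\omega\ell_k(t/T_k)$ there. Here $\ell_k$ is the affine function on $[0,1]$ with slope $\varphi_k$, where $\ell_1(0)=0$ and $\ell_{k+1}(0)=\mu\ell_k(1)$.

Let $\sigma_k(u)$ be the length of $\{v\in[0,u]:\ell_k(v)>0\}$, and let $\sigma_k=\sigma_k(1)$. This is the fraction of round $k$ in which $x$ favors the safe action.

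**The schedule.** We call rounds $2,\dots,j+1$ *rests*. After them, a block of $n+3$ rounds repeats forever: a *fall*, an *open* round, a *rise*, and $n$ rests. A round $k\ge2$ is *on schedule* if $1/2\le|\varphi_k|\le\alpha+1$ and the condition for its type holds.

| Type | Condition |
|---|---|
| rest | $\ell_k>0$ on $[0,1]$ |
| fall | $\ell_k(0)>0>\ell_k(1)$, $\ \sigma_k\ge1/20$, $\ \sigma_k+\mu\ge2/5$ |
| open | $\ell_k<0$ on $[0,1]$ |
| rise | $\ell_k(0)<0<\ell_k(1)$, $\ 1-\sigma_k\le\min\{2\mu^2,2/3\}$ |

The next lemma says when a state copies the timing of a clock.

**Lemma 3.5.** *(Followers) Fix a game containing a clock, a state $s$ with $L_1>0$ and $L_1+G_1\ge0$, and constants $\omega',\Lambda>0$. There are $C$ and $\tau_0$ such that the following holds for all $\tau\ge\tau_0$ and $K\ge1$. Suppose that rounds $2,\dots,K$ are on schedule, that $f_k=\omega'\varphi_k$ at $s$ for $k\le K$, and that for $2\le k\le K$,*
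$$L_k\ge\Lambda,\qquad G_k\le\Lambda/15,\qquad G_k\le\mu\Lambda/15\ \text{ if round $k$ is open}.\tag{4}$$
*Then $|x^k(0|s)-\sigma_k|\le C/\tau$ for all $k\le K$.*

**Lemma 3.6.** *(The clock keeps time) For all sufficiently large $\tau$, every round $k\ge2$ is on schedule.*

> **Insight 2.** *For $\mu=1$ nothing contracts, so small errors could accumulate and stop the clock. The parameter $\nu$ adds a drift that dominates these errors. When the drift has gone far enough, the best response also attacks the output of a fall, which pushes the orbit back.*

> **Insight 3.** *Each factor in $\mu H^3$ has its own cause. A remembered loss of order $H$ hides a gain of order $\mu H$, by (4). Repeating the hidden attack multiplies this gain by $H$. Opening $H$ consecutive states one after another, using clocks with consecutive delays, multiplies it by $H$ again.*

> **Insight 4.** *In one round, a logit of the last iterate can move by order $T$. A log-probability of the average can fall by at most $\log(2T)$. Near a unique equilibrium, this is still enough to remove the mass on bad actions geometrically.*

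## 4 A WORKED EXAMPLE

Table 2 traces the game of Theorem 3.1 under the plain warm start, in the limit $\tau\to\infty$. For readability it omits the drift $\nu=1/800$.

| Round | 1 | 2 (rest) | 3 (fall) | 4 (open) | 5 (rise) | 6 (rest) |
|---|---|---|---|---|---|---|
| Slope $\varphi_k$ | $3/2$ | $-1$ | $-1$ | $-1$ | $3$ | $-1$ |
| End point $\ell_k(1)$ | $3/2$ | $1/2$ | $-1/2$ | $-3/2$ | $3/2$ | $1/2$ |
| Risky probability in $x^k$ | $0$ | $0$ | $1/2$ | $1$ | $1/2$ | $0$ |
| $16\,W_{k,T}$ at $s^+$ | $15$ | $30$ | $37$ | $36$ | $43$ | $58$ |

Table 2: The limiting orbit for $\mu=1$ and $n=j=1$, computed from (2).

**Observations.** Round 6 returns $x$ to its position after round 2, while the reluctance $W$ of $y$ to attack has grown. Stage 1 therefore treats $s^+$ and $s^-$ alike forever. The optimal policy treats them differently.

## REFERENCES

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
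- A. Alacaoglu, L. Viano, N. He, V. Cevher. Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games. Manuscript; see also A natural actor-critic framework for zero-sum Markov games, *ICML*, 2022. Our numbering refers to the manuscript.
- D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
- K. Badger, J. Huang, M. Petrik. Convergence of fast policy iteration in Markov games and robust MDPs. arXiv:2508.06661, 2025.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*, 1996.
- H. Bohnenblust, S. Karlin, L. Shapley. Solutions of discrete, two-person games. *Contributions to the Theory of Games I*, 1950.
- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.
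- S. Cen, Y. Chi, S. Du, L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.
- Y. Feng, P. Li, I. Panageas, X. Wang. Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. *UAI*, 2024.
- A. Gilpin, J. Peña, T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.*, 2012.
- A. Hoffman, R. Karp. On nonterminating stochastic games. *Management Science*, 1966.
- J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, A. Wibisono. When and why is optimistic multiplicative weights slow? arXiv:2605.13242, 2026.
- Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.
- F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.
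- J. Perolat, B. Scherrer, B. Piot, O. Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. *ICML*, 2015.
- L. Shapley. Stochastic games. *PNAS*, 1953.
- Z. Song, J. Lee, Z. Yang. Can we find Nash equilibria at a linear rate in Markov games? *ICLR*, 2023.
- J. van der Wal. Discounted Markov games: generalized policy iteration method. *JOTA*, 1978.
- Y. Zhao, Y. Tian, J. Lee, S. Du. Provably efficient policy optimization for two-player zero-sum Markov games. *AISTATS*, 2022.

## A BASIC RESULTS

*Proof of Lemma 2.1.* Let $F_t=(My_t,-M^\top x_t)$, $\Delta_t=F_t-F_{t-1}$ and $\kappa_t=\mathrm{KL}(z_t\|z_{t-1})$. By Pinsker's inequality, for any pairs $z',z''$,
$$\eta|\langle\Delta_t,z'-z''\rangle|\le\eta H\big(\kappa_t+\mathrm{KL}(z'\|z'')\big)\le\tfrac12\big(\kappa_t+\mathrm{KL}(z'\|z'')\big).\tag{5}$$
Define $\Phi_t=\mathrm{KL}(z\|z_t)-\eta\langle\Delta_t,z_t-z\rangle+\kappa_t/2$. The three-point identity for (1) is
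$$\eta\langle F_t+\Delta_t,z_{t+1}-z\rangle=\mathrm{KL}(z\|z_t)-\mathrm{KL}(z\|z_{t+1})-\kappa_{t+1}.$$
Rearranging and applying (5),
$$\eta\langle F_{t+1},z_{t+1}-z\rangle=\Phi_t-\Phi_{t+1}-\frac{\kappa_t+\kappa_{t+1}}2-\eta\langle\Delta_t,z_{t+1}-z_t\rangle\le\Phi_t-\Phi_{t+1}.$$
The left side equals $\eta(x_{t+1}^\top My-x^\top My_{t+1})$. Now sum over the steps. We have $\Phi_0=\mathrm{KL}(z\|z_0)$, and $\Phi_t\ge\mathrm{KL}(z\|z_t)/2$ by (5). ∎

*Proof of Lemma 2.2.* Let $(\mathcal T_xV)(s)=\max_b\sum_ax(a|s)Q[V](s,a,b)$ and $\mathcal T=\min_x\mathcal T_x$. For $V=V^{x,\dagger}$ we have $\mathcal T_{x'}V\le\mathcal TV+\varepsilon\le V+\varepsilon$. Iterating $\mathcal T_{x'}$ gives $V^{x',\dagger}\le V+H\varepsilon$. Applying it once more gives
$$V^{x',\dagger}\le\mathcal TV+\varepsilon+\gamma H\varepsilon\le V^\star+\gamma\,\mathrm{err}(x)+H\varepsilon.\qquad∎$$

We also use that $V^{x,\dagger}$ is Lipschitz in $x$, $r$ and $P$, which holds because $\mathcal T_x$ is a contraction.

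## B PROOFS OF THE LOWER BOUNDS

Constants in this appendix may depend on the game. They never depend on $k$, $K$, $T$ or $\eta$.

### B.1 THE SLOPES OF THE CLOCK

Under the uniform pair, both clock states have the same transition law. Hence
$$V_0(s^+)-V_0(s^-)=\tfrac12\big(\theta-\tfrac12+c_j\big)=\theta\,\frac{1+d_j}{1+\alpha}.$$
By (3), $\varphi_1=d_j\ge3/2$, and so $\sigma_1=1$.

For $k\ge1$, let $\xi^\pm=x^k(1|s^\pm)$. Player $y$ does not affect the transitions, so its best response maximizes the immediate reward. Subtracting the Bellman equations of the two states gives
$$V_k(s^+)-V_k(s^-)=(\xi^+-1+\theta)_++(\xi^+-\xi^-)\,\omega\varphi_{k+1}.$$
Substituting into (3),
$$\varphi_{k+1}=\frac{h(1-\xi^+)-1}{1-\gamma(\xi^+-\xi^-)/2},\qquad h(\sigma):=(1+\alpha)\Big(1-\frac\sigma\theta\Big)_+.\tag{6}$$

### B.2 PROOF OF LEMMA 3.5

**Step 1: the ideal path of $W$.** Define $w_1(0)=0$, $w_{k+1}(0)=\mu w_k(1)$ and
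$$w_k(u)=w_k(0)+L_k\sigma_k(u)-G_k\big(u-\sigma_k(u)\big).$$
Then $w_2(0)=\mu L_1>0$. The schedule and (4) give the following bounds in turn.

- In a rest, $w_k$ increases and ends at or above $\Lambda$.
- A fall comes after a rest, so it starts at or above $\mu\Lambda$. Its safe part comes first. Thus $w_k$ stays at or above $\min\{\mu,1/3\}\Lambda$, and ends at or above $(\mu+\sigma_k-1/15)\Lambda\ge\Lambda/3$.
- In an open round, $w_k\ge\mu\Lambda/3-\mu\Lambda/15=4\mu\Lambda/15$.
- In a rise, $w_k\ge4\mu^2\Lambda/15-2\mu^2\Lambda/15=2\mu^2\Lambda/15$. The next rest starts at or above $2\mu^3\Lambda/15$.

So $w_k(u)$ is bounded below by a positive constant for $k\ge2$. If $\mu=1$, each full block also increases $w$ by at least $\Lambda-3\Lambda/15$.

Let $m_k=1+\mu+\dots+\mu^{k-1}$, which is bounded if $\mu<1$ and equals $k$ if $\mu=1$. In both cases there is a constant $c>0$ with
$$w_k(u)\ge2c\,m_k\qquad(2\le k\le K,\ 0\le u\le1).\tag{7}$$

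**Step 2: the first round.** Since $L_1+G_1\ge0$, equation (2) gives $\xi_t\le e^{-\eta\omega'\varphi_1t}$. Thus $\Sigma_t[\xi]=\mathcal O(1/\eta)$ and $W_{1,t}=L_1t/T+\mathcal O(1/\tau)$. It follows that $\beta_t=\mathcal O(e^{-\eta L_1t})$ and $\Sigma_t[\beta]=\mathcal O(1/\eta)$. Therefore $|D_{1,t}-\omega'\ell_1(t/T)|\le C_1/\tau$ for a constant $C_1$.

**Step 3: later rounds.** We show by induction over the steps, in chronological order, that
$$|D_{k,t}-\omega'\ell_k(t/T_k)|\le(C_1+1)/\tau.\tag{8}$$
At any step $(k,i)$ where (8) holds,
$$\big|\xi_i-\mathbf 1\{\ell_k(i/T_k)<0\}\big|\le\min\Big\{1,\ \exp\Big(-\tau_k\Big[\omega'|\ell_k(i/T_k)|-\frac{C_1+1}\tau\Big]\Big)\Big\}.$$
Because $|\varphi_k|\ge1/2$, the bracket is nonpositive for only $\mathcal O(T_k/\tau)$ indices. The other terms sum geometrically to $\mathcal O(1/\eta)$, which is also $\mathcal O(T_k/\tau)$. So if (8) holds before step $(k,t)$, then
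$$\Sigma_t[\xi]/T_k=t/T_k-\sigma_k(t/T_k)+\mathcal O(1/\tau).\tag{9}$$

By (2) and (9), each round adds $\mathcal O(1/\tau)$ to the difference between $W$ and $w$. Each handover multiplies this difference by $\mu$. The difference is therefore $\mathcal O(m_k/\tau)$.

For large $\tau$, (7) now gives $\beta\le e^{-c\tau m_i}$ at all steps so far in each round $i\ge2$. Since $|L_i+G_i|\le4H$, equation (2) bounds the left side of (8) by
$$\frac{C_1}\tau+4H\sum_{i=2}^k\mu^{k-i}e^{-c\tau m_i}.$$
The sum is $\mathcal O(e^{-c\tau})$ uniformly in $k$, both for $\mu<1$ and for $\mu=1$. This proves (8) for large $\tau$. The estimate behind (9), applied to $\frac1{T_k}\sum_{t=1}^{T_k}\xi_t$, then gives the lemma. ∎

### B.3 PROOF OF LEMMA 3.6

Both clock states satisfy the conditions on $f,L,G$ in Lemma 3.5, with $\omega'=\omega$. We take $\Lambda=1-\theta$ at $s^+$ and $\Lambda=c_j$ at $s^-$. By (6), whenever rounds $2,\dots,k$ are on schedule,
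$$\varphi_{k+1}=h(\sigma_k)-1+\mathcal O(1/\tau).\tag{10}$$
We first follow this recursion without its error term. The slope is then $-1$ after any round with $\sigma_k\ge\theta$, and $\alpha$ after an open round.

Rounds $1,\dots,j+1$ end at $d_j,\dots,d_0$, so the first fall starts at $\mu d_0=1/2$. Define
$$\zeta(p)=\mu^2(p-\tfrac12)+\mu h(p)-\nu,\qquad\Psi(p)=\tfrac12+\mu^{n+1}\zeta(p).$$

**A trapping interval.** There is a compact interval $I\subset(1/20,3/5]$ such that $h\le1/4$ and $p+\mu>2/5$ on $I$, and whose interior contains both $1/2$ and $\Psi(I)$.

- If $\mu<1$, take $I=[2/5,3/5]$. On it, $h=0$ and $\Psi(p)-1/2=\mu^{n+3}(p-1/2)$.
- If $\mu=1$, take $I=[\theta-2\nu,3/5]$. Here $h(p)=N(\theta-p)_+$ with $N=16(n+3-\nu)$, so $h\le2\nu N\le0.16$. For $p\ge\theta$, we have $\Psi(p)=p-\nu$. For $p<\theta$, we have $\Psi(p)=\theta-\nu+(N-1)(\theta-p)\in[\theta-\nu,\theta+0.16]$.

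**One block.** Suppose that a fall starts at $p\in I$.

1. The fall has slope $-1$ and $\sigma_k=p$. It ends at $p-1<0$.
2. The open round starts at $\mu(p-1)<0$ and has slope $h(p)-1\in[-1,-3/4]$.
3. The rise starts at $\mu^2(p-1)-\mu+\mu h(p)\in(-2\mu,0)$. It has slope $\alpha$ and ends at $d_n+\zeta(p)$.

Put $q_i=d_{n-i}+\mu^i\zeta(p)$. Then $q_n=\Psi(p)/\mu>0$ and $q_{i-1}=(1+q_i)/\mu$, so $q_0,\dots,q_{n-1}>1/\mu$. In the rise, therefore,
$$1-\sigma_k<\frac{2\mu}{2\mu+1/\mu}\le\min\{2\mu^2,2/3\}.$$
In particular $\sigma_k>\theta$. The $n$ rests thus have slope $-1$ and end at $q_1,\dots,q_n>0$. The next fall starts at $\mu q_n=\Psi(p)$.

**Restoring the error.** Every schedule condition above holds with a positive margin, uniformly over the compact set $I$. Also, $\Psi(I)$ has positive distance from the endpoints of $I$. Over the initial rounds, or over one block, the error in (10) changes all these quantities by $\mathcal O(1/\tau)$.

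For large $\tau$, the first fall therefore starts in $I$. Whenever a fall starts in $I$, the rounds of its block are on schedule one after another, and the next fall starts in $I$. Induction over the blocks completes the proof. ∎

### B.4 PROOF OF THEOREM 3.1

Use the clock with $n=j=1$. Its open rounds are the multiples of $4$. From the uniform initial state, each state has probability at least $1/4$ at every time, under any policies.

The policy with $\xi^+=1-\theta$ and $\xi^-=1$ gives $y$ nothing to gain by attacking. Hence the mean of $V^\star$ is at most $H(-\omega(1-\theta)-\omega\theta/4)$.

A policy with $\xi^+=\xi^-=\xi$ has mean best-response value at least $H(-\omega\xi+(\xi-1+\theta)_+/4)$. Since $\omega\le1/8$, its mean error is at least
$$H\Big(\frac{\omega\theta}4+\frac{(\xi-1+\theta)_+}8\Big).$$
By Lemmas 3.5 and 3.6, $x^k$ is within $\mathcal O(1/\tau)$ of such a policy, with $\xi=1-\sigma_k$. For large $\tau$, the error is thus at least $H\omega\theta/5$ in every round, and at least $H\theta/8$ in open rounds. Finally, $1+\alpha\le4/\mu^2$ gives $\omega\theta\ge\gamma\mu^4/2048$. This proves both inequalities.

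For uniqueness, let $f^\star$ be the value of (3) at $V^\star$. The two matrices share their entry $(0,0)$, so
$$V^\star(s^+)-V^\star(s^-)=\min_{\xi\in[0,1]}\big[f^\star\xi+(\xi-1+\theta)_+\big]-\min\{0,f^\star\}\ge0.$$
Thus $f^\star\ge-\omega>-1$. If $f^\star\ge0$, the difference would vanish and (3) would give $f^\star=-\omega$, a contradiction. So $-1<f^\star<0$. At $s^-$ both players have strictly dominant actions. At $s^+$ the unique equilibrium is $\xi=1-\theta$, $\beta=-f^\star$. ∎

### B.5 PROOF OF THEOREM 3.2(ii)

**The game.** Let $n=\lceil H\rceil\le2H$ and $\delta=\min\{\mu H,1/H\}/60$. Take $n$ clocks, with delays $1,\dots,n$. Add an absorbing state $0$ with reward $0$, an absorbing state $\bot$ with reward $-1$, and chain states $1,\dots,n$. For a small $\chi>0$, chain state $j$ behaves as follows.

| Actions | Reward | Next state |
|---|---|---|
| $(a,0)$ | $-\chi\omega a$ | $j-1$ with probability $1-\chi$; otherwise drawn as in clock $j$ under action $a$ |
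| $(0,1)$ | $-1$ | $\bot$ |
| $(1,1)$ | $j\delta$ | $j$ |

No clock can be left, so Lemma 3.6 applies to each of them. We mark the quantities of clock $j$ by a superscript. Clock $j$ is open in rounds $j+3+m(n+3)$ for $m\ge0$.

Let $i(k)$ be the unique clock that is open in round $k$, and let $i(k)=0$ if there is none. Note that $i(k+1)=j\ge1$ implies $i(k)=j-1$.

**Limiting values.** Suppose for the moment that $\chi=0$ and that $x$ plays safe at each chain state $j$ with probability exactly $\sigma^j_k$. Its best-response value solves $V(0)=0$ and
$$V(j)=\max\big\{\gamma V(j-1),\ (1-\sigma_k^j)(j\delta+\gamma V(j))-\sigma_k^jH\big\}.$$
With $i=i(k)$, the solution is
$$\tilde V_k(j)=\gamma^{j-i}\,i\delta H\ \text{ for }j\ge i,\qquad\tilde V_k(j)=0\ \text{ for }j<i.\tag{11}$$
Indeed, at $j=i\ge1$ we have $\sigma_k^j=0$, and the second term equals $i\delta H$. At every other $j$ we have $\sigma_k^j\ge1/20$ and $j\delta+\gamma\tilde V_k(j)\le n\delta H\le H/30$, so the second term is negative.

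Now fix $\chi>0$ small enough that, for every policy, passing from $0$ to $\chi$ changes the best-response values and their $Q$-matrices by at most $\delta/2000$. The always-safe policy has value $0$ on the chain when $\chi=0$. Hence $V^\star(j)\le\delta/1000$.

**Each chain state follows its clock.** We verify the hypotheses of Lemma 3.5 at state $j$, with $\omega'=\chi\omega$ and $\Lambda=3H/4$.

The identity $f_k=\chi\omega\varphi_k^j$ holds exactly. Also $Q(0,1)=-H$, while $Q(0,0)$ and $Q(1,1)$ are at least $-\gamma H$. So $L_1\ge1$ and $L_1+G_1\ge1-f_1\ge0$.

We prove (4) by induction on the round, for all chain states at once. Suppose it holds through round $k$. For large $\tau$, Lemma 3.5 shows that $V_k$ and $Q[V_k]$ are within $\delta/1000$ of their limiting versions on the chain. Since $\tilde V_k\ge0$,
$$L_{k+1}\ge H-\delta\ge\Lambda,$$
$$G_{k+1}\le j\delta+\gamma\tilde V_k(j)-\gamma\tilde V_k(j-1)+\delta\le3\delta H^2\le\Lambda/15.$$
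If round $k+1$ is open for clock $j$, then $i(k)=j-1$, and (11) gives the sharper bound
$$G_{k+1}\le j\delta-\gamma(j-1)\delta+\delta=\Big(2+\frac{j-1}H\Big)\delta\le3\delta\le\mu\Lambda/15.$$
This closes the induction. Consequently $V_k(j)-V^\star(j)\ge\tilde V_k(j)-\delta/500$ for all $k\ge1$.

**Averaging.** Since $H\ge2$, we have $\gamma^{n-1}\ge\gamma^H\ge1/4$. In any $n+3$ consecutive rounds, $i(k)$ takes each value $1,\dots,n$ once. Errors are nonnegative at all states. So the mean of $\overline{\mathrm{err}}(x^k)$ over these rounds is at least
$$\frac{\delta H\sum_{i=1}^ni(n-i+1)}{4(3n+2)(n+3)}-\frac\delta{500}\ \ge\ \frac{\delta Hn}{96}-\frac\delta{500}\ \ge\ \frac{\delta H^2}{200}=\frac{\min\{H,\mu H^3\}}{12000}.\qquad∎$$

## C PROOFS OF THE UPPER BOUNDS

Write $e_k=\mathrm{err}(x^k)$, and let $\varepsilon_k$ be the largest duality gap of $z^k$ in $Q[V_{k-1}]$ over the states. Lemmas 2.1 and 2.2 give
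$$\varepsilon_k\le\frac{\max_{s,z}\mathrm{KL}(z\|z_0(s))}{\tau_k},\qquad e_1\le2H,\qquad e_k\le\gamma e_{k-1}+H\varepsilon_k\quad(k\ge2).\tag{12}$$

### C.1 PROOF OF THEOREM 3.2(i)

Since $e_k\le2H$, it suffices to treat $\mu\le1/2$ and to prove the bound with last term $8\mu H^3$.

The vector $\sum_{t<T_k}(2y_t-y_{t-1})$ is nonnegative and has total mass $T_k$. So round $k$ increases the spread of the logits of $x$ (largest minus smallest) by at most $2H\tau_k$. The same holds for $y$.

Let $a_k$ be a player's spread at the start of round $k$, divided by $\tau_k$. Then $a_1=0$ and $a_{k+1}\le\mu(a_k+2H)$, so $a_k\le4\mu H$. Since $\mathrm{KL}(x\|x_0)\le\log|A|+\tau_ka_k$, and likewise for $y$, we get $\varepsilon_k\le\log(|A||B|)/\tau+8\mu H$. Unrolling (12) finishes the proof. ∎

### C.2 PROOF OF THEOREM 3.3

**Part (i).** In each round, $x^k\ge x_1/T\ge e^{-2\eta H}x_0/T\ge x_0/(2T)$ entrywise, and likewise for $y$. Hence
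$$\varepsilon_k\le\big(\log(|A||B|)+2(k-1)\log(2T)\big)/\tau.\tag{13}$$
Unrolling (12) gives the claim.

**Part (ii).** Constants below do not depend on $k$ or $T$, and we assume $\tau\ge1$.

*Local structure.* We use the following classical fact (Bohnenblust et al., 1950). If a matrix game $M$ has a unique equilibrium, with supports $I$ and $J$, then:

- $|I|=|J|$, and $\begin{pmatrix}M_{IJ}&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}$ is invertible;
- every action outside the supports is strictly suboptimal against the opponent's equilibrium strategy.

These properties persist under small perturbations. So for all $M$ close enough to $Q^\star(s)$, there is an equilibrium $z(M)$ that is Lipschitz in $M$ and has the same supports. Its positive entries, and the suboptimality of the other actions, are at least a constant $m>0$.

For a pair $z=(x,y)$, let $\mathrm{out}(z)$ be its total mass outside $I$ and $J$. Let $\mathrm{sp}(z)$ be the spread of $(My)_{a\in I}$ plus the spread of $(M^\top x)_{b\in J}$. Inverting the bordered matrix and its transpose gives
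$$\|z-z(M)\|_1=\mathcal O\big(\mathrm{out}(z)+\mathrm{sp}(z)\big).\tag{14}$$

*One round.* Fix $k\ge2$ and a state. Let $M$ be its matrix in round $k$, and let $z^\circ=z(M)$. Let $u_k^2$ be the maximum over states of $\mathrm{KL}(z^\circ\|z^{k-1})$. Assume that $e_{k-1}$ and $u_k$ are below a small constant.

Apply Lemma 2.1 with $z=z^\circ$. Each summand is at least $m\cdot\mathrm{out}(z_i)\ge0$. Therefore
$$\mathrm{out}(z^k)\le\frac{u_k^2}{m\tau},\qquad\|z_t-z^\circ\|_1=\mathcal O(u_k)\quad(0\le t\le T).$$
In particular, all entries on the supports stay above $m/2$.

For $a,a'\in I$, the difference $\psi_t=(My_t)_a-(My_t)_{a'}$ is $\mathcal O(u_k)$, because it vanishes at $y^\circ$. Summing (1),
$$\eta\sum_{t=1}^T\psi_t=\log\frac{x_0(a)}{x_0(a')}-\log\frac{x_T(a)}{x_T(a')}+\eta(\psi_T-\psi_{T-1})=\mathcal O(u_k).$$
The same holds for the other player, so $\mathrm{sp}(z^k)=\mathcal O(u_k/\tau)$. By (14),
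$$\|z^k-z^\circ\|_1=\mathcal O(u_k/\tau),\qquad\text{and hence}\qquad\varepsilon_k=\mathcal O(u_k/\tau).\tag{15}$$

By (12), $e_k$ is also small. Let $z'$ be the equilibrium of the next matrix. Then $\|z'-z^\circ\|_1=\mathcal O(e_k+e_{k-1})$. Using $\log v\le v-1$ and summing over the coordinates $i$ in the supports,
$$\mathrm{KL}(z'\|z^k)\le\sum_i\frac{(z'_i-z_i^k)^2}{z_i^k}+\mathrm{out}(z^k).$$
Combining these estimates, for some constant $C_2$,
$$e_k\le\gamma e_{k-1}+\frac{C_2u_k}\tau,\qquad u_{k+1}\le\frac{C_2u_k}{\sqrt\tau}+C_2(e_k+e_{k-1}).\tag{16}$$

*Contraction.* Put $R=3C_2/\gamma'$. Take $\tau$ large enough that $C_2R/\tau\le\gamma'-\gamma$ and $R\le\sqrt\tau$. By (16), there is a constant $\varrho_0>0$ such that for all $\varrho\le\varrho_0$,
$$e_{k-1}\le\varrho,\quad u_k\le R\varrho\qquad\Longrightarrow\qquad e_k\le\gamma'\varrho,\quad u_{k+1}\le R\gamma'\varrho.\tag{17}$$

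*Reaching the local region.* Choose first a round $k_0$ and then $T_0$. By part (i) and (13), this can make $e_{k_0-2}$, $e_{k_0-1}$ and $\varepsilon_{k_0-1}$ as small as we wish, for all $T\ge T_0$.

The duality gap of $z^{k_0-1}$ in $Q^\star$ is at most $\varepsilon_{k_0-1}+2e_{k_0-2}$. By compactness and uniqueness, $z^{k_0-1}$ is then as close to $z^\star$ as we wish. So is the equilibrium of round $k_0$, which has the same supports as $z^\star$. Thus $u_{k_0}$ is also as small as we wish.

The premise of (17) therefore holds at $k_0$ with $\varrho=\varrho_0$. Iterating gives $e_k+u_k=\mathcal O((\gamma')^k)$ for $k\ge k_0$. By (15) and the Lipschitz property of $z(M)$, the same rate holds for $\|z^k-z^\star\|_1$. The first $k_0$ rounds are absorbed into the constant. ∎
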